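\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Corollary}{Corollary}

\begin{document}

\title{A Short Proof of the Square-Root Decay Criterion for Balanced Binary Relay Trees with Failures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider binary hypothesis testing in a balanced binary relay tree with $N$ identical, conditionally independent sensors, each informative and with both error probabilities positive. Messages are fused by the unit-threshold likelihood-ratio test, and those leaving level $k$ are lost independently with probability $p_k<1$. Let $P_N$ be twice the total error probability at the root, given that the root receives data. For non-increasing $p_k$, the main theorem of Zhang, Chong, Pezeshki, Moran, and Howard states that $\log P_N^{-1}=\Theta(\sqrt N)$ exactly when $\log p_k^{-1}=\Omega(2^{k/2})$. We give a short, self-contained proof that needs neither their invariant region nor the monotonicity of $p_k$. Sufficiency comes from comparing the test with alternating AND and OR rules. Necessity and the bound $\log P_N^{-1}=O(\sqrt N)$ both come from one inequality for the product of the two error exponents.
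\end{abstract}

\section{Introduction}

Consider $N$ sensors that report on which of two hypotheses is true. In \emph{distributed detection}, their reports travel through a network of relay nodes, being compressed along the way, until they reach a fusion center that must decide. The rate at which the error probability $P_N$ of this decision vanishes depends on the shape of the network.

With conditionally independent, identically distributed observations, the decay is exponential in $N$ in the \emph{parallel architecture}, which has no relays \cite{Tenney,Tsi}. It remains exponential in trees of bounded height \cite{tree1,tree3}, and Tay \emph{et al.}~\cite{BSC} analyze such trees when nodes or links are unreliable.

The decay is slower in the \emph{balanced binary relay tree}, where each relay compresses two bits into one and the height is $\log N$. Suppose that the relays use the unit-threshold likelihood-ratio test. In the absence of failures, Gubner \emph{et al.}~\cite{Gubner} prove that $P_N\to0$, and Zhang \emph{et al.}~\cite{Zhang} obtain $\log P_N^{-1}=\Theta(\sqrt N)$.\footnote{Logarithms are binary, with $\log 0^{-1}=+\infty$, and $N$ ranges over powers of 2. The notation $f=\Omega(g)$ means that $f\ge cg$ for some $c>0$ and \emph{all} large arguments; $f=\Theta(g)$ means that $f=O(g)$ and $f=\Omega(g)$. Implied constants may depend on the sensor error probabilities and on the sequence $\{p_k\}$.} Failures of the sensors alone are treated in \cite{crummy}. Zhang, Chong, Pezeshki, Moran, and Howard \cite{source} allow messages to be lost at every level $k$, with non-increasing probabilities $p_k$. Their main theorem \cite[Proposition~7]{source} is the criterion
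\begin{equation}
\log P_N^{-1}=\Theta(\sqrt N)\quad\Longleftrightarrow\quad\log p_k^{-1}=\Omega(2^{k/2}).
\label{eq:main}
\end{equation}

The only earlier proof of \eqref{eq:main} that we know is the one in \cite{source}. It constructs an invariant region in $\mathbb R^3$ for the error and silence probabilities. It then splits the region into pieces and bounds a two-level error ratio from both sides on each piece, using partial derivatives, boundary computations, and a polynomial inequality from \cite{Zhang}. Finally, it distinguishes three decay regimes of $p_k$ for sufficiency, and it treats the regime $\log p_k^{-1}=o(2^{k/2})$ for necessity.

In this paper, we prove \eqref{eq:main} directly from the error recursion. The assumptions on the parameters only exclude degenerate cases: the two sensor error probabilities are positive with sum less than 1, and $p_k<1$ for all $k$. The proof rests on two observations. First, the likelihood-ratio test is the better of the AND and OR rules, so we can bound its error by that of the rule not used at the previous level. This gives a quadratic bound over two levels from every starting point. Second, the product of the two error exponents at most doubles at each level, and it falls short of doubling when a failure is more likely than an error. This gives the upper bound on the rate and the necessity at once.

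Both observations have antecedents. Tracking the error over two levels is the strategy of \cite{Zhang,crummy,source}. For trees without failures, alternating rules and the local optimality of the test appear in \cite{social,submod}, and improving reliability by composing series and parallel connections goes back to Moore and Shannon \cite{MS}. We take the product of the error exponents from Kanoria and Montanari \cite[Lemma~3.2]{yash}, who use it to bound the performance of arbitrary fusion rules with binary messages and no failures. Our contribution is to replace the invariant region by the comparison of rules, and to read the necessary condition on $p_k$ from the shortfall in the product.

\section{Problem Formulation}

We use the model of \cite{source}. The sensors are the leaves, at level 0, of a complete binary tree whose root is at level $\log N$. Each sensor produces a bit, with 1 indicating $H_1$ and 0 indicating $H_0$. Given the hypothesis, the bits are independent, with Type~I error probability $\alpha_0$ and Type~II error probability $\beta_0$. A message leaving level $k$ is lost, through failure of the node or of its link, with the \emph{local failure probability} $p_k$. Failures are independent of each other, of the hypothesis, and of the bits. The parameters do not depend on $N$, and throughout the paper we assume that
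\begin{equation}
\alpha_0,\beta_0>0,\qquad \alpha_0+\beta_0<1,\qquad 0\le p_k<1\ \text{ for all }k.
\label{eq:assume}
\end{equation}

Let $\alpha_k$ and $\beta_k$ be the error probabilities of a node at level $k$, given that it has data. Put $L_k=\alpha_k+\beta_k$ and $P_N=L_{\log N}$, so that $P_N$ is twice the total error probability at the root under equal priors. A nonleaf node that receives nothing stays silent, and one that receives a single bit adopts it. A node at level $k+1$ that receives two bits applies the unit-threshold likelihood-ratio test, which is their OR if $\alpha_k\le\beta_k$ and their AND otherwise.

The cases excluded by \eqref{eq:assume} are degenerate. If $p_k=1$, no data passes level $k$. If $\alpha_0+\beta_0=1$, the bits carry no information, and a sum greater than 1 becomes less than 1 when the bits are complemented. If $\alpha_0=0$ and there are no failures, then $P_N=\beta_0^N$ and \eqref{eq:main} does not hold; the case $\beta_0=0$ is symmetric.

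Let $q_k$ be the \emph{silence probability}, the probability that nothing arrives from a given node at level $k$. Silence results from a local failure or from the silence of both children. Hence
\begin{equation}
q_0=p_0,\qquad q_{k+1}=q_k^2+(1-q_k^2)p_{k+1},
\label{eq:q}
\end{equation}
and in particular $p_k\le q_k<1$. Given that a node at level $k+1$ has data, it has two bits with probability
\[
s_k=\frac{(1-q_k)^2}{1-q_k^2}=\frac{1-q_k}{1+q_k}.
\]
Fusing two bits changes one error probability by $x\mapsto 2x-x^2$ and the other by $x\mapsto x^2$, while adopting a single bit changes neither. Averaging gives an upward map and a downward map,
\[
U_k(x)=x+s_kx(1-x),\qquad D_k(x)=x-s_kx(1-x),
\]
in terms of which the recursion of \cite{source} reads
\begin{equation}
(\alpha_{k+1},\beta_{k+1})=
\begin{cases}
(U_k(\alpha_k),\,D_k(\beta_k)), & \text{if }\alpha_k\le\beta_k,\\
(D_k(\alpha_k),\,U_k(\beta_k)), & \text{if }\alpha_k>\beta_k.
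\end{cases}
\label{eq:rec}
\end{equation}
Thus the smaller error probability moves up and the larger one moves down. Both maps send $(0,1)$ into itself. Since $D_k(x)=s_kx^2+(1-s_k)x$ and $q_k\le 1-s_k\le 2q_k$, for $0<x<1$ we have
\begin{align}
U_k(x)&\le 2x, & D_k(x)&\le x^2+2q_kx, \label{eq:up}\\
U_k(x)&\ge x, & D_k(x)&\ge x\max\{x,p_k\}. \label{eq:low}
\end{align}

Section~III shows that $q_k$ and $L_k$ tend to 0 when the $p_k$ are summable. Section~IV turns \eqref{eq:low} and \eqref{eq:up} into lower and upper bounds on the error, and then proves \eqref{eq:main}. The appendices contain the proofs of two supplementary results that are not used for \eqref{eq:main}.

\section{Evolution of the Error and Silence Probabilities}

We begin with the effect of a single level; compare the one-step computations in \cite{Zhang,source}.

\begin{Proposition}\label{prop:one}
The sequence $\{L_k\}$ is non-increasing, and
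\begin{align}
L_{k+1}&=L_k-s_k(1-L_k)\,|\alpha_k-\beta_k| \label{eq:drop}\\
&=\min\{U_k(\alpha_k)+D_k(\beta_k),\ D_k(\alpha_k)+U_k(\beta_k)\}. \label{eq:min}
\end{align}
\end{Proposition}
\begin{IEEEproof}
The two sums in \eqref{eq:min} equal $L_k\pm s_k(1-L_k)(\alpha_k-\beta_k)$, respectively, so \eqref{eq:rec} gives \eqref{eq:drop}. By induction, $L_{k+1}\le L_k<1$. Hence \eqref{eq:drop} is the smaller of the two sums.
\end{IEEEproof}

Convergence now follows from a Lyapunov argument, as it does in the failure-free case \cite{Gubner}.

\begin{Proposition}\label{prop:conv}
If $\sum_k p_k<\infty$, then $q_k\to0$ and $L_k\to0$.
\end{Proposition}
\begin{IEEEproof}
By \eqref{eq:q}, $1-q_{k+1}\ge(1-p_{k+1})(1-q_k)$, so $1-q_k\ge\prod_{j=0}^\infty(1-p_j)>0$. Thus $Q=\limsup q_k$ is less than 1. Since $p_k\to0$, \eqref{eq:q} also gives $Q\le Q^2$. Therefore $q_k\to0$ and $s_k\to1$.

The sequence $L_k$ converges and $1-L_k\ge1-L_0>0$, so \eqref{eq:drop} gives $\alpha_k-\beta_k\to0$. Hence $\alpha_k$ and $\beta_k$ have a common limit $a<1/2$. Letting $k\to\infty$ in $|\alpha_{k+1}-\alpha_k|=s_k\alpha_k(1-\alpha_k)$ gives $a(1-a)=0$, so $a=0$.
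\end{IEEEproof}

\section{Error Bounds and Decay Rates}

\subsection{Upper Bounds on the Decay Rate}

Let $m_k$ and $M_k$ be the smaller and the larger of the positive \emph{error exponents} $\log\alpha_k^{-1}$ and $\log\beta_k^{-1}$. Define
\[
w_k=2^{-k}m_kM_k,\qquad d_k=\max\{0,\ m_k-\log p_k^{-1}\}.
\]

\begin{Proposition}\label{prop:prod}
We have $d_k=o(2^{k/2})$, and for all $k$,
\[
\log L_k^{-1}\le\sqrt{w_0}\,2^{k/2}\qquad\text{and}\qquad \log L_k^{-1}\le\log p_k^{-1}+d_k.
\]
\end{Proposition}
\begin{IEEEproof}
The map $U_k$ acts on the probability with exponent $M_k$, and $D_k$ acts on the one with exponent $m_k$. By \eqref{eq:low}, the new exponents are at most $M_k$ and $m_k+\min\{m_k,\log p_k^{-1}\}=2m_k-d_k$, respectively. Since $0\le d_k\le M_k$,
\[
w_{k+1}\le2^{-k-1}M_k(2m_k-d_k)\le w_k-2^{-k-1}d_k^2.
\]
The positive sequence $w_k$ is therefore non-increasing, and its decrements tend to 0. This gives $d_k=o(2^{k/2})$. The two bounds follow from $\log L_k^{-1}\le m_k$, because $m_k^2\le2^kw_k\le2^kw_0$ and $m_k\le\log p_k^{-1}+d_k$.
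\end{IEEEproof}

\subsection{Two-Step Reduction and Explicit Bounds}

Next we bound the error from above, using \eqref{eq:min} to alternate the two rules.

\begin{Proposition}\label{prop:two}
For all $k$,
\[
L_{k+2}\le2L_k^2+4\max\{q_k,q_{k+1}\}\,L_k.
\]
\end{Proposition}
\begin{IEEEproof}
Put $q=\max\{q_k,q_{k+1}\}$. Suppose that $\alpha_k\le\beta_k$; otherwise exchange the letters $\alpha$ and $\beta$ below. By \eqref{eq:up}, $\alpha_{k+1}\le2\alpha_k$ and $\beta_{k+1}\le\beta_k^2+2q\beta_k$. Whichever rule the next level uses, \eqref{eq:min} and \eqref{eq:up} give
\begin{align*}
L_{k+2}&\le D_{k+1}(\alpha_{k+1})+U_{k+1}(\beta_{k+1})\\
&\le\alpha_{k+1}^2+2q\alpha_{k+1}+2\beta_{k+1}\le4\alpha_k^2+2\beta_k^2+4qL_k.
\end{align*}
Finally, $4\alpha_k^2+2\beta_k^2\le2(\alpha_k+\beta_k)^2$ because $\alpha_k\le\beta_k$.
\end{IEEEproof}

The same estimates also yield bounds for finite $N$, which we record for comparison with \cite{source}.

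\begin{Theorem}\label{thm:finite}
Assume \eqref{eq:assume}, and let $N=2^h$.
\begin{itemize}
\item[(a)] If $C\ge0$ and $q_k\le CL_k$ for $0\le k<h$, then
\[
\log P_N^{-1}\ge2^{\lfloor h/2\rfloor}\left(\log L_0^{-1}-\log(4C+2)\right).
\]
\item[(b)] If $\min\{\alpha_0,\beta_0\}\ge L_0^2/4$, then
\[
\log P_N^{-1}\le2^{\lceil h/2\rceil}\left(\log L_0^{-1}+1\right).
\]
\end{itemize}
\end{Theorem}

Appendix~A proves this and checks that the hypothesis of (b) holds throughout the invariant region of \cite{source}. We thus recover the even-height and odd-height bounds of \cite[Theorems~2 and~3]{source}, with $4C+2$ in place of $6C+2$.

\subsection{The Necessary and Sufficient Condition}

We can now prove the main theorem.

\begin{Theorem}\label{thm:main}
Assume \eqref{eq:assume}. Then $\log P_N^{-1}=O(\sqrt N)$. Moreover, $\log P_N^{-1}=\Theta(\sqrt N)$ if and only if $\log p_k^{-1}=\Omega(2^{k/2})$.
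\end{Theorem}
\begin{IEEEproof}
Recall that $P_N=L_k$ for $N=2^k$. The first bound of Proposition~\ref{prop:prod} gives $\log P_N^{-1}=O(\sqrt N)$. The second gives $\log p_k^{-1}\ge\log L_k^{-1}-o(2^{k/2})$, which proves necessity.

For sufficiency, suppose that $p_k\le2^{-c2^{k/2}}$ for some $c>0$ and all large $k$. Then Proposition~\ref{prop:conv} applies. Choose $K$ so large that the bound on $p_k$ holds for $k\ge K$, that $c2^{K/2}\ge5$, and that $q_K,L_K\le1/24$. For $k\ge K$, put
\[
t_k=2^{(k-K)/2},\qquad \varepsilon_k=\tfrac16\,2^{-t_k}.
\]
The sequence $\varepsilon_k$ is decreasing, and since $t_k\ge1$,
\[
\varepsilon_{k+2}=6\varepsilon_k^2,\qquad \varepsilon_{K+2}=\tfrac1{24},\qquad p_k\le2^{-5t_k}\le\tfrac12\varepsilon_k.
\]
First, $q_k\le\varepsilon_k$ for all $k\ge K$. This holds at $K$, and inductively
\[
q_{k+1}\le q_k^2+p_{k+1}\le\tfrac16\varepsilon_{k+2}+\tfrac12\varepsilon_{k+1}\le\varepsilon_{k+1}.
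\]
Second, $L_k\le\varepsilon_k$ for all $k\ge K$. This holds at $K$ and $K+1$ because $L_{K+1}\le L_K\le1/24$, and inductively Proposition~\ref{prop:two} gives
\[
L_{k+2}\le2\varepsilon_k^2+4\varepsilon_k^2=\varepsilon_{k+2}.
\]
Hence $\log P_N^{-1}\ge2^{-K/2}\sqrt N$ for all $N\ge2^K$.
\end{IEEEproof}

When the condition fails, the rate drops along the whole sequence of heights, even if $p_k$ is large only at a sparse set of levels.

\begin{Corollary}\label{cor:small}
Assume \eqref{eq:assume}. If $\liminf_{k}2^{-k/2}\log p_k^{-1}=0$, then $\log P_N^{-1}=o(\sqrt N)$.
\end{Corollary}

See Appendix~B for the proof. Finally, suppose that the priors are $0<\pi_0,\pi_1<1$ and the fusion rule is unchanged. The total error probability $\hat P_N=\pi_0\alpha_{\log N}+\pi_1\beta_{\log N}$ lies between $\min\{\pi_0,\pi_1\}P_N$ and $\max\{\pi_0,\pi_1\}P_N$. Hence Theorem~\ref{thm:main} and Corollary~\ref{cor:small} hold for $\hat P_N$, and Theorem~\ref{thm:finite} holds with the corresponding additive constants, as in \cite[Theorem~4]{source}.

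\section{Concluding Remarks}

We have derived the criterion \eqref{eq:main} under the nondegeneracy assumptions \eqref{eq:assume}, with no monotonicity assumption on the failure or silence probabilities. The argument never determines at which levels the two error probabilities change order. The minimum in \eqref{eq:min} and the product $m_kM_k$ are both insensitive to that order, which is why no invariant region is needed.

The proof does use the fact that a lost message is recognized as missing, and that all nodes at a level share one fusion rule. It makes no claim about links that flip bits or about rules that vary within a level. A natural next case is the $M$-ary relay tree with erasures, where a node can lose some inputs and still have several to fuse.

\appendices

\section{Proof of Theorem \ref{thm:finite}}

(a) Put $A=4C+2$. For $k\le h-2$ we have $q_k\le CL_k$ and $q_{k+1}\le CL_{k+1}\le CL_k$. Proposition~\ref{prop:two} then gives $AL_{k+2}\le(AL_k)^2$. With $r=\lfloor h/2\rfloor$, it follows that $L_h\le AL_{2r}\le(AL_0)^{2^r}$.

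(b) Put $\lambda=L_0/2$. One of $\alpha_0,\beta_0$ is at least $\lambda$, and by hypothesis the other is at least $\lambda^2$. Suppose that in the first $h$ steps the downward map acts $j$ times on the former coordinate and $h-j$ times on the latter. By \eqref{eq:low}, the final values are at least $\lambda^{2^j}$ and $\lambda^{2^{h-j+1}}$. Since $\min\{j,h-j+1\}\le\lceil h/2\rceil$, we get $L_h\ge\lambda^{2^{\lceil h/2\rceil}}$. This completes the proof.

For $\alpha_0\le\beta_0$, the inequality that defines the invariant region of \cite{source} can be written as
\[
(1-q_0)\lambda+q_0\le\sqrt{q_0^2+(1-q_0^2)\alpha_0}.
\]
Squaring gives $\alpha_0\ge D_0(\lambda)\ge\lambda^2$, which is the hypothesis of (b). The other half of the region is symmetric.

The bound in \cite[Theorem~1]{source} is stated with the factor $\sqrt N$ and no restriction on $h$, but its proof treats even $h$, where it agrees with (b). That factor is not valid for all odd $h$. For example, take $N=2$, $p_0=0$, and $(\alpha_0,\beta_0)=(b^2,b)$ with $b$ small. This point lies in the region and has $P_2\le3b^2$, so $\log P_2^{-1}>\sqrt2(\log L_0^{-1}+1)$.

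\section{Proof of Corollary \ref{cor:small}}

The proof of Proposition~\ref{prop:prod} shows that $w_k$ decreases to a limit $w\ge0$, that $m_k\le\sqrt{w_k}\,2^{k/2}$, and that $M_{k+1}\le\max\{M_k,2m_k\}$. It follows that $M_k=O(2^{k/2})$. If $w>0$, then
\[
\log L_k^{-1}\ge m_k-1\ge\frac{2^kw}{M_k}-1=\Omega(2^{k/2}),
\]
and Theorem~\ref{thm:main} gives $\log p_k^{-1}=\Omega(2^{k/2})$, contrary to the hypothesis. Hence $w=0$, and $\log L_k^{-1}\le m_k=o(2^{k/2})$.

\end{document}
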